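\documentclass{amsart}

\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title[The relaxation gap for Gaussian switched systems]{The relaxation gap of path-complete and max-plus quadratic bounds for Gaussian switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Path-complete Lyapunov functions and tropical Kraus maps bound the joint spectral radius by means of finitely many quadratic forms. We determine the order of the resulting relaxation gap for $m$ independent $n\times n$ matrices with independent standard Gaussian entries, when $n$ is large and $2\le m\le n$. With high probability, for all $3\le d\le n^{1/50}$, the least relative gap achievable with $m^d$ quadratic forms is of order $1/d$, with absolute constants. The lower bound holds for every path-complete graph, even one chosen after seeing the matrices, and for every norm whose square is a maximum of positive semidefinite forms. It therefore holds for tropical Kraus maps under any selection of minimal upper bounds. The upper bound is given by a closed formula, which needs neither semidefinite programming nor iteration. The proofs rest on a family of L\"owner inequalities for circular operators, indexed by weighted trees.
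\end{abstract}

\maketitle

\section{INTRODUCTION}

\subsection{Quadratic certificates in high dimension}

The worst-case growth rate of a switched linear system is the joint spectral radius of its modes~\cite{Jun}. In high dimension, upper bounds on this rate are usually certified by Lyapunov functions assembled from quadratic forms. This is the principle of the path-complete method of Ahmadi, Jungers, Parrilo and Roozbehani~\cite{AJPR}, which attaches one form to each state of a graph and solves linear matrix inequalities (LMI). Maxima of quadratic forms also underlie McEneaney's max-plus method in optimal control~\cite{McE}.

Gaubert and Stott~\cite{GS} replaced the LMI by an eigenproblem for a tropical Kraus map, built from minimal upper bounds in the L\"owner order. This allowed them to treat random pairs of matrices up to dimension $500$. With $64$ quadratic forms, their bounds are about $1.21\sqrt n$, $1.15\sqrt n$ and $1.14\sqrt n$ for $n=20$, $100$ and $500$. They do not specify the law of the entries, but this is the scaling of centered entries of unit variance. They left open the estimation of the relaxation gap, and suggested reducing it by an adaptive selection of minimal upper bounds. Another approach, recently developed by Ninite and Jungers~\cite{NJ}, adapts the graph to the instance. One is led to ask how accurate any such method can be on a typical large instance, for a given number of forms.

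The available estimates concern the worst case. For $m$ modes, the De Bruijn graph of order $d$ has $m^d$ states, and its LMI bound is within a factor $n^{1/(2d+2)}$ of the joint spectral radius~\cite{AJPR}. Ahmadi and Jungers~\cite{AJ} showed that no bounded number of quadratic pieces certifies all stable systems. Gaubert, McEneaney and Qu~\cite{GMQ} proved lower bounds for max-plus expansions whose terms share one Hessian. For Gaussian matrices with entries of variance $1/n$ and fixed $m$, the strong convergence theorem~\cite{HT,Sch} implies that the joint spectral radius tends to $1$, since a product of fixed length $k$ has norm of order $\sqrt k$ in the limit~\cite{Lar}. Bounding the norms of all products of length $d$ thus leaves a gap of order $(\log d)/d$. These facts do not exclude that an optimized certificate does far better.

\subsection{Contribution}

We show that, for large Gaussian matrices, the optimal gap with $m^d$ quadratic forms is of order $1/d$. More precisely, let $2\le m\le n$ and $3\le d\le n^{1/50}$, and give the entries variance $1/n$. With high probability, the joint spectral radius is $1+O(n^{-1/40})$, whereas the best bound obtainable from a path-complete graph with at most $m^d$ states lies between
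\[
1+\frac1{50d+C}\qquad\text{and}\qquad 1+\frac{2}{d-2}\,,
\]
where $C$ is an absolute constant. A lower bound of the same order holds for every maximum of $m^d$ positive semidefinite forms, whether or not its decrease is certified by LMI.

Hence, in this range, certifying a relative accuracy $\varepsilon$ takes $m^{\Theta(1/\varepsilon)}$ forms. The dimension disappears from the count. On the other hand, no choice of graph and no selection of minimal upper bounds avoids the exponential dependence on $1/\varepsilon$. The optimal order is already reached by an explicit formula on the De Bruijn graph.

The lower bound comes from a competition between two scales. A product of length $k$ multiplies the energy of suitable vectors by a factor of order $k$. A certificate with $m^d$ forms can anticipate only about $d$ letters, and this lets it prepare for a factor of order $d$. Taking $k$ a large multiple of $d$ forces a constant loss every $k$ steps.

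In Section~\ref{sec:main}, we define the relaxations and state the main theorem. In Section~\ref{sec:free}, we establish L\"owner inequalities for circular operators, which model Gaussian matrices of infinite size. In Section~\ref{sec:transfer}, we transfer them to finite matrices, uniformly enough to allow certificates that depend on the instance. The main theorem is proved in Section~\ref{sec:proof}.

\section{RELAXATIONS OF THE JOINT SPECTRAL RADIUS}
\label{sec:main}

\subsection{Path-complete graphs and tropical Kraus maps}

Let $\Sigma=\{1,\dots,m\}$, and let $\A=\{A_\sigma\}_{\sigma\in\Sigma}$ consist of real $n\times n$ matrices. For a word $w=w_1\cdots w_k\in\Sigma^k$, we set $|w|=k$, $w_{\le t}=w_1\cdots w_t$ and $A_w=A_{w_k}\cdots A_{w_1}$. Thus $A_\emptyset=I$ and $A_{uv}=A_vA_u$. We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the L\"owner order. The joint spectral radius is
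\[
\rho(\A)=\lim_{k\to\infty}\max_{w\in\Sigma^k}\|A_w\|^{1/k}.
\]

Consider a finite directed graph $\G$ whose edges $(i,\sigma,j)$ are labeled by single letters. It is \emph{path-complete} if every word labels a path. We denote by $\rho(\A,\G)$ the infimum of the numbers $\sqrt\lambda$ for which there are positive definite matrices $X_i$ with
\begin{equation}\label{eq:lmi}
A_\sigma^\top X_jA_\sigma\preceq\lambda X_i\qquad\text{for every edge }(i,\sigma,j).
\end{equation}
Then $\rho(\A)\le\rho(\A,\G)$, see~\cite{AJPR}. The \emph{De Bruijn graph} $\D_d$ has state set $\Sigma^d$. For each $w\in\Sigma^{d+1}$, it has an edge labeled $w_1$ from $w_1\cdots w_d$ to $w_2\cdots w_{d+1}$. Edges and words are oriented in the opposite way in~\cite{GS}, which gives the same inequalities.

A \emph{max-plus certificate} of size $p$ and rate $\lambda\ge0$ is a non-zero function $V$ such that
\begin{equation}\label{eq:maxplus}
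V(x)=\max_{1\le i\le p}x^\top X_ix\quad\text{with } X_i\succeq0,\qquad V(A_\sigma x)\le\lambda V(x)\quad\text{for all }x,\sigma .
\end{equation}
If $\sqrt V$ is a norm, then $\rho(\A)\le\sqrt\lambda$. Every solution of~\eqref{eq:lmi} on $\D_d$ yields such a norm.

Max-plus certificates also arise from the tropical Kraus maps of~\cite{GS}. Given a transition map $(i,\sigma)\mapsto i\cdot\sigma$ on $p$ states, an eigenvector with eigenvalue $\lambda$ is a non-zero tuple of matrices $X_i\succeq0$ such that each $\lambda X_j$ is a minimal upper bound of $\{A_\sigma^\top X_iA_\sigma: i\cdot\sigma=j\}$. It satisfies~\eqref{eq:maxplus}, whichever minimal upper bounds are selected.

\subsection{The gap for Gaussian matrices}

From now on, the entries of $A_1,\dots,A_m$ are independent centered Gaussian variables of variance $1/n$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$ and $2\le m\le n$. With probability at least $1-e^{-\sqrt n}$, we have
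\begin{equation}\label{eq:jsr}
|\rho(\A)-1|\le Cn^{-1/40},
\end{equation}
and the following statements hold simultaneously for all integers $1\le d\le n^{1/50}$.
\begin{enumerate}
\item[(i)] If $d\ge3$, the matrices
\begin{equation}\label{eq:cert}
X_w=\sum_{t=0}^d(t+1)\Big(\frac{d-2}{d+2}\Big)^tA_{w_{\le t}}^\top A_{w_{\le t}},\qquad w\in\Sigma^d,
\end{equation}
solve~\eqref{eq:lmi} on $\D_d$ with $\lambda=(d+2)/(d-2)$. Hence $\rho(\A,\D_d)\le1+2/(d-2)$.
\item[(ii)] Every path-complete graph $\G$ with at most $m^d$ states satisfies
\[
\rho(\A,\G)\ge1+\frac1{50d+C}\,.
\]
\item[(iii)] Every max-plus certificate of size at most $m^d$ satisfies $\sqrt\lambda\ge1+c/d$. In particular, so does every eigenvalue of a tropical Kraus map with at most $m^d$ states.
\end{enumerate}
\end{theorem}

Let $p(\varepsilon)$ be the least number of states of a path-complete graph $\G$ with $\rho(\A,\G)\le(1+\varepsilon)\rho(\A)$. Let $p'(\varepsilon)$ be the least size of a max-plus certificate such that $\sqrt V$ is a norm and $\sqrt\lambda\le(1+\varepsilon)\rho(\A)$.

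\begin{corollary}
There is an absolute constant $c'>0$ such that, for $n$ large enough and on the event of Theorem~\ref{thm:main}, both $p(\varepsilon)$ and $p'(\varepsilon)$ lie between $m^{c'/\varepsilon}$ and $m^{4/\varepsilon}$ for all $n^{-1/60}\le\varepsilon\le c'$.
\end{corollary}
\begin{proof}
By~\eqref{eq:jsr}, $|\rho(\A)-1|=o(\varepsilon)$ uniformly in this range. The upper bound follows from (i) with $d=\lceil3/\varepsilon\rceil+2$. The bounds in (ii) and (iii) are at least $1+c''/d$ for an absolute constant $c''>0$. The lower bound follows by taking $d=\lfloor c''/(3\varepsilon)\rfloor$.
\end{proof}

\begin{remark}
Forming the matrices~\eqref{eq:cert} and checking~\eqref{eq:lmi} take $O(m^{d+1}n^3)$ arithmetic operations. When the check succeeds, it certifies the bound regardless of how $\A$ was generated.
\end{remark}

\begin{remark}
The law of $\A$ is invariant under transposition. By passing to the dual norm, (iii) also holds, with the same probability, for norms whose unit ball is the convex hull of $m^d$ centered, possibly degenerate, ellipsoids. This includes symmetric invariant polytopes described by their vertices~\cite{GP}.
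\end{remark}

\section{L\"owner inequalities for circular operators}
\label{sec:free}

Let $\ell_1,\dots,\ell_m,r_1,\dots,r_m$ be isometries of a real Hilbert space with pairwise orthogonal ranges, and let $\Omega$ be a unit vector orthogonal to all these ranges. We call the operators
\[
a_\sigma=\ell_\sigma+r_\sigma^*,\qquad\sigma\in\Sigma,
\]
a \emph{circular family}. This is Voiculescu's model for the limit of Gaussian matrices~\cite{Voi}. The adjoints $a_\sigma^*=r_\sigma+\ell_\sigma^*$ also form a circular family. We set $a_w=a_{w_k}\cdots a_{w_1}$. Since $r_\sigma^*\ell_{\sigma'}=0$, we have
\begin{equation}\label{eq:expand}
a_w=\sum_{t=0}^k\ell_{w_k}\cdots\ell_{w_{t+1}}\,r_{w_t}^*\cdots r_{w_1}^* .
\end{equation}

\subsection{An inequality on trees}

Both sides of Theorem~\ref{thm:main} will follow from the next result. Its free weights play the same role as the variable in Lehner's variational formula for the norm of a free operator~\cite{Leh}. For a non-empty word $u$, we denote by $u'$ the word obtained by deleting its last letter.

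\begin{theorem}\label{thm:tree}
Let $\mathcal T$ be a finite set of words closed under taking prefixes. Let $z_\emptyset\ge0$, and let $z_u>0$ for $u\in\mathcal T\setminus\{\emptyset\}$. For every vector $x$, the vectors $x_u=a_ux$ satisfy
\begin{equation}\label{eq:tree}
\sum_{u\in\mathcal T\setminus\{\emptyset\}}(z_{u'}-z_u)\Big(|x_u|^2-\frac{z_{u'}}{z_u}|x_{u'}|^2\Big)\le z_\emptyset|x|^2 .
\end{equation}
\end{theorem}
\begin{proof}
For $u=u'\sigma$, put $f_u=\ell_\sigma^*x_u$ and $g_u=r_\sigma^*x_{u'}=x_u-\ell_\sigma x_{u'}$. Put also $f_\emptyset=0$. Then $|g_u|^2=|x_u|^2+|x_{u'}|^2-2\langle x_{u'},f_u\rangle$, so that
\[
z_{u'}\big(|x_u|^2+|x_{u'}|^2\big)-\frac{z_{u'}^2}{z_u}|x_{u'}|^2\le z_{u'}|g_u|^2+z_u|f_u|^2 .
\]
The ranges of the isometries being orthogonal, Bessel's inequality gives
\[
|f_v|^2+\sum_{u\in\mathcal T:\,u'=v}|g_u|^2\le|x_v|^2\qquad(v\in\mathcal T).
\]
Sum the first inequality over $u\ne\emptyset$. By the second one, the right-hand sides add up to at most $z_\emptyset|x|^2+\sum_{u\neq\emptyset}z_u|x_u|^2$. Rearranging gives~\eqref{eq:tree}.
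\end{proof}

The first consequence compares the end of a trajectory with its weighted average.

\begin{corollary}\label{cor:window}
Let $d\ge3$, $\theta=(d-2)/(d+2)$ and $w\in\Sigma^{d+1}$. Then
\[
(d+1)\theta^{d+1}a_w^*a_w\preceq\sum_{t=1}^d\theta^ta_{w_{\le t}}^*a_{w_{\le t}} .
\]
\end{corollary}
\begin{proof}
Apply~\eqref{eq:tree} to the prefixes of $w$, giving the weight $z_t=t(t+1)\theta^t$ to the prefix of length $t$. As $z_0=0$, the terms in $|x|^2$ vanish. For $1\le t\le d$, the coefficient of $|x_{w_{\le t}}|^2$ is
\[
z_{t-1}-\frac{z_t^2}{z_{t+1}}=-\frac{2t}{t+2}\,\theta^{t-1}\ge-2\theta^{t-1}.
\]
The coefficient of $|x_w|^2$ is $z_d-z_{d+1}=2(d+1)\theta^d$. Multiply by $\theta/2$.
\end{proof}

\subsection{Averages over words}

Let $\mu$ be a probability measure on $\Sigma^k$, with $k\ge1$. We write $\E_\mu$ for the average over a word $w$ of law $\mu$, and $\mu(u)$ for the probability that $w$ begins with $u$. The quantity
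\[
h(\mu)=\sum_{t=1}^k\max_{u\in\Sigma^t}\mu(u)
\]
measures how many initial letters of $w$ can be anticipated. If $\mu$ is uniform on a set of $m^{k-\Delta}$ words, then $\mu(u)\le\min(1,m^{\Delta-|u|})$, and so
\begin{equation}\label{eq:dense}
h(\mu)\le\Delta+2 .
\end{equation}
We say that $\mu$ is \emph{spread} if, for every word $s$, the probability that $w$ \emph{ends} with $s$ is at most $2^{-|s|/5}$. The uniform measure on $\Sigma^k$ is spread.

\begin{corollary}\label{cor:avg}
For every $\mu$, we have $\E_\mu\, a_w^*a_w\preceq e(1+h(\mu))I$. In particular, $\|a_w\|^2\le e(1+|w|)$ for every word $w$. Moreover, there is an absolute constant $c_0>0$ such that, if $\mu$ is spread,
\[
c_0I\preceq\E_\mu\, a_wa_w^*\preceq22I .
\]
\end{corollary}
\begin{proof}
Let $\mathcal T=\{u:\mu(u)>0\}$, and let $\kappa$ be a real number with $1+\kappa\mu(u)>0$ for all $u\ne\emptyset$. Set $z_\emptyset=1$ and $z_u=z_{u'}/(1+\kappa\mu(u))$. The term of index $u$ in~\eqref{eq:tree} equals $\kappa\mu(u)(z_u|x_u|^2-z_{u'}|x_{u'}|^2)$. The sum telescopes, and we get
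\begin{equation}\label{eq:flow}
\kappa\,\big(\E_\mu\, z_w|x_w|^2-|x|^2\big)\le|x|^2 .
\end{equation}
For $\kappa=1/h(\mu)$, we have $z_w\ge e^{-1}$, which proves the first claim. A Dirac measure gives the second one.

Suppose now that $\mu(u)\le2^{-|u|/5}$ for all $u$. Then $e(1+h(\mu))\le22$. Moreover, \eqref{eq:flow} with $\kappa=-2^{1/10}$ yields $\E_\mu|x_w|^2\ge c_0|x|^2$, where
\[
c_0=(1-2^{-1/10})\prod_{t\ge1}\big(1-2^{1/10-t/5}\big)>0 .
\]
Applying this to the family $(a_\sigma^*)$ and to the reversed words proves the last claim.
\end{proof}

We now construct the test operators used in the lower bounds. Fix an absolute integer $J\ge1$ such that
\begin{equation}\label{eq:J}
22\sqrt e\,\sum_{t>J}2^{-t/10}\le\sqrt{c_0}/50 .
\end{equation}
For a word $w$ of length $k>J$, let $w^-$ be its prefix of length $k-J-1$, and $w^+$ its suffix of length $J$. For a spread measure $\nu$ on words of some length greater than $J$, we define
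\begin{equation}\label{eq:YM}
Y_\nu=\E_\nu\, a_{w^+}a_{w^+}^*,\qquad M_w^\nu=Y_\nu\,a_{w^-}^*a_{w^-}Y_\nu\succeq0 .
\end{equation}
In the second formula, $w$ is any word of length greater than $J$. The law of $w^+$ under $\nu$ is spread, so $c_0I\preceq Y_\nu\preceq22I$.

\begin{lemma}\label{lem:amp}
Let $\nu$ be as above, and let $\mu$ be a spread measure on $\Sigma^k$, with $k>J$. Then
\[
\E_\mu\, a_wM_w^\nu a_w^*\succeq0.96\,(k-J)\,Y_\mu .
\]
\end{lemma}
\begin{proof}
Put $l=k-J$ and fix a vector $y$. We must bound $\E_\mu|a_{w^-}Y_\nu a_w^*y|^2$ from below. By the adjoint of~\eqref{eq:expand}, $a_w^*y=\omega_w+\zeta_w$, where
\[
\omega_w=r_{w_1}\cdots r_{w_l}\,a_{w^+}^*y,\qquad
\zeta_w=\sum_{t=J+1}^kr_{w_1}\cdots r_{w_{k-t}}\,\ell_{w_{k-t+1}}^*\cdots\ell_{w_k}^*y .
\]

We first estimate $\zeta_w$. Bessel's inequality gives $\sum_{s\in\Sigma^t}|\ell_{s_1}^*\cdots\ell_{s_t}^*y|^2\le|y|^2$. Since $\mu$ is spread, it follows that $(\E_\mu|\zeta_w|^2)^{1/2}\le\sum_{t>J}2^{-t/10}|y|$. Using $\|a_{w^-}Y_\nu\|\le22\sqrt{el}$, then~\eqref{eq:J} and $Y_\mu\succeq c_0I$, we get
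\begin{equation}\label{eq:rest}
\big(\E_\mu|a_{w^-}Y_\nu\zeta_w|^2\big)^{1/2}\le\tfrac1{50}\big(l\,\langle y,Y_\mu y\rangle\big)^{1/2}.
\end{equation}

We turn to $\omega_w$, which is annihilated by every $\ell_\sigma^*$. For $s\in\Sigma^J$, we thus have $a_s^*\omega_w=r_{s_1}\cdots r_{s_J}\omega_w$. By~\eqref{eq:expand}, the vector $a_sa_s^*\omega_w-\omega_w$ belongs to the sum of the ranges of the $\ell_\sigma$. Hence so does $\eta=Y_\nu\omega_w-\omega_w$. Using~\eqref{eq:expand} again,
\[
a_{w^-}Y_\nu\omega_w=\ell_{w_{l-1}}\cdots\ell_{w_1}\eta+\sum_{t=0}^{l-1}\ell_{w_{l-1}}\cdots\ell_{w_{t+1}}\,r_{w_{t+1}}\cdots r_{w_l}\,a_{w^+}^*y .
\]
The term of index $t$ starts with exactly $l-1-t$ isometries of type $\ell$, followed by one of type $r$. The term containing $\eta$ is a sum of vectors starting with $l$ isometries of type $\ell$. These $l+1$ terms are therefore orthogonal, and $|a_{w^-}Y_\nu\omega_w|^2\ge l\,|a_{w^+}^*y|^2$. The average of the right-hand side is $l\,\langle y,Y_\mu y\rangle$. We conclude by~\eqref{eq:rest} and the triangle inequality in $L^2(\mu)$, since $(49/50)^2\ge0.96$.
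\end{proof}

We shall also need Bo\.zejko's form of the Haagerup inequality~\cite{Boz}. All polynomials below are non-commutative and have real coefficients.

\begin{lemma}\label{lem:haag}
If $Q$ is a polynomial of degree at most $L$ in the operators $a_\sigma,a_\sigma^*$, then $\|Q\|\le(L+1)^{3/2}|Q\Omega|$.
\end{lemma}
\begin{proof}
We recall the argument. Denote the $2m$ isometries by $s_e$, and let $e\mapsto\bar e$ exchange $\ell_\sigma$ and $r_\sigma$. Put
\[
W(e_1\cdots e_l)=\sum_{t=0}^ls_{e_1}\cdots s_{e_t}\,s_{\bar e_{t+1}}^*\cdots s_{\bar e_l}^* .
\]
The $W(e)$ are the operators $a_\sigma,a_\sigma^*$, and
$W(e)W(e_1\cdots e_l)=W(ee_1\cdots e_l)+\delta_{\bar e,e_1}W(e_2\cdots e_l)$.
Hence $Q=\sum_{|u|\le L}\beta_uW(u)$ for some scalars $\beta_u$, and $|Q\Omega|^2=\sum_u\beta_u^2$. The part of $Q$ with given $(l,t)$ is a scalar matrix multiplied by an isometry on the left and a co-isometry on the right. Its norm is thus at most $(\sum_{|u|=l}\beta_u^2)^{1/2}$. Sum over $t$ and $l$, and use the Cauchy--Schwarz inequality.
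\end{proof}

\section{From circular operators to Gaussian matrices}
\label{sec:transfer}

The norm of a fixed polynomial in Gaussian matrices converges to that of the same polynomial in circular operators~\cite{HT,Sch}; see~\cite{BBH,CGH} for quantitative versions. We need an estimate valid simultaneously for all the measures of the previous section, and we give a direct proof. It uses the fact that matrices of creation operators behave like isometries with orthogonal ranges when $n$ is large. This idea comes from the large $N$ limit in physics~\cite{GG,HS}.

Let $\Hs$ be the space of square integrable $\R^n$-valued functions of the entries of $\A$, with $|x|_\Hs^2=\E|x|^2$. Let $\Hs_D$ be the subspace of polynomial functions of degree at most $D$. The matrices $A_\sigma$ and $A_\sigma^\top$ act by multiplication, sending $\Hs_D$ to $\Hs_{D+1}$.

\begin{lemma}\label{lem:dilate}
If $\epsilon=(2D+1)/n<1$, there is a circular family on $\Hs$ such that
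\[
|(A_\sigma-a_\sigma)x|_\Hs\le2\epsilon|x|_\Hs,\qquad|(A_\sigma^\top-a_\sigma^*)x|_\Hs\le2\epsilon|x|_\Hs
\]
for all $x\in\Hs_D$ and $\sigma\in\Sigma$.
\end{lemma}
\begin{proof}
Let $\partial_{\sigma,ij}$ be the derivative with respect to the standard Gaussian variable $\sqrt n(A_\sigma)_{ij}$. On polynomials, multiplication by this variable equals $\partial_{\sigma,ij}+\partial_{\sigma,ij}^*$. Put $\partial_{m+\sigma,ij}=\partial_{\sigma,ji}$, and define
\[
(S_ex)_i=n^{-1/2}\sum_j\partial_{e,ij}^*x_j\qquad(1\le e\le2m).
\]
Then $A_\sigma=S_\sigma+S_{m+\sigma}^*$ and $A_\sigma^\top=S_{m+\sigma}+S_\sigma^*$ on polynomial functions.

Define $S:\Hs_D^{2m}\to\Hs_{D+1}$ by $S\xi=\sum_eS_e\xi_e$. The commutator $[\partial_{e,ij},\partial_{e',ij'}^*]$ equals $1$ if $(e,j)=(e',j')$, or if $|e-e'|=m$ and $i=j=j'$. It vanishes otherwise. Consequently,
\[
|S\xi|_\Hs^2=|\xi|^2+\frac2n\sum_\sigma\langle\xi_\sigma,\xi_{m+\sigma}\rangle_\Hs
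+\frac1n\sum_{i,e,j,e',j'}\E\big[(\partial_{e',ij'}\xi_{e,j})(\partial_{e,ij}\xi_{e',j'})\big].
\]
The second term is at most $|\xi|^2/n$ in absolute value. By the Cauchy--Schwarz inequality, the third one is at most $(2/n)\sum_{e,j}\E|\nabla\xi_{e,j}|^2$ in absolute value. The Hermite expansion gives $\E|\nabla f|^2\le D\,\E f^2$ for every polynomial $f$ of degree at most $D$. Hence $\|S^*S-I\|\le\epsilon$.

It follows that $U=S(S^*S)^{-1/2}$ is an isometry with $\|U-S\|\le\epsilon$. Extend it to an isometry $\Hs^{2m}\to\Hs$ by sending $(\Hs_D^\perp)^{2m}$ isometrically into the infinite-dimensional space $\Hs_{D+1}^\perp$. The $2m$ components of the extension are isometries $\ell_1,\dots,\ell_m,r_1,\dots,r_m$ with orthogonal ranges. These ranges are orthogonal to the constant functions, which provides $\Omega$. On $\Hs_D$, each of these isometries is within $\epsilon$ of the corresponding $S_e$. The same holds for the adjoints, because the added part of the range is orthogonal to $\Hs_D$.
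\end{proof}

Set $N=\lfloor n^{1/40}\rfloor$. A monomial is \emph{admissible} if it is a product of at most four factors $A_w$ or $A_w^\top$ with $|w|\le N$. A polynomial has \emph{weight at most $\omega$} if it can be written as $\sum_M\beta_MM$, with admissible monomials $M$ and $\sum_M|\beta_M|\le\omega$. We denote its values on the Gaussian matrices and on a circular family by $P(A)$ and $P(a)$.

\begin{theorem}\label{thm:transfer}
Let $n$ be large enough and $2\le m\le n$. There are a circular family and an event $\Ev$ of probability at least $1-e^{-\sqrt n}$ on which the following statements hold.
\begin{enumerate}
\item[(a)] Every $P$ of weight at most $1$ satisfies $\|P(A)\|\le\|P(a)\|+N^{-4}$.
\item[(b)] If $P$ is symmetric, has weight at most $2N$, and $P(a)\succeq0$, then $P(A)\succeq-(120/N)I$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\delta=N^{-4}$, $K=30N^2$, $q=N^{29}$ and $D=8Nq$. Take the family of Lemma~\ref{lem:dilate}, for which $\epsilon\le17N^{-10}$. By Corollary~\ref{cor:avg}, $\|M(a)\|\le K$ for every admissible monomial $M$. Any block of consecutive letters of $M$ is also admissible.

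\emph{A single polynomial.} Let $M=Z_l\cdots Z_1$ be an admissible monomial, written letter by letter, so that $l\le4N$. For $x_0\in\Hs_{D-4N}$, put $x_t=Z_t(A)x_{t-1}$. Then
\[
x_t-Z_t(a)\cdots Z_1(a)x_0=\sum_{s=1}^tZ_t(a)\cdots Z_{s+1}(a)\big(Z_s(A)-Z_s(a)\big)x_{s-1}.
\]
Since $16NK\epsilon\le1$, an induction shows that $|x_t|_\Hs\le2K|x_0|_\Hs$, and that this sum has norm at most $16NK^2\epsilon|x_0|_\Hs\le(\delta/4)|x_0|_\Hs$. Hence, if $P$ has weight at most $1$,
\[
|P(A)x|_\Hs\le\big(\|P(a)\|+\delta/4\big)|x|_\Hs\qquad(x\in\Hs_{D-4N}),
\]
and likewise for $P(A)^\top$. Apply this $2q$ times, starting from the constant functions given by the canonical basis $(e_i)$ of $\R^n$. We obtain
\[
\E\|P(A)\|^{4q}\le\sum_{i=1}^n\big|\big(P(A)^\top P(A)\big)^qe_i\big|_\Hs^2\le n\big(\|P(a)\|+\delta/4\big)^{4q}.
\]
As $\|P(a)\|\le K$, Markov's inequality shows that
\begin{equation}\label{eq:single}
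\|P(A)\|\le\|P(a)\|+\delta/2
\end{equation}
fails with probability at most $n(1-\delta/(8K))^{4q}\le n\exp(-N^{23}/60)$.

\emph{All polynomials.} We use Maurey's sampling argument. Let $R=N^{16}$. Let $\Ev$ be the event that~\eqref{eq:single} holds for every average of $R$ terms, each equal to $0$ or to $\pm M$ with $M$ admissible. There are $\exp(O(N^{17}\log n))$ such averages, so $\Ev$ has the announced probability.

Any $P$ of weight at most $1$ is the mean of a random term of this kind. Let $P_R$ be the average of $R$ independent copies of that term, and let $\E'$ be the expectation over the copies. We have $\E'|(P_R-P)(a)\Omega|^2\le K^2/R$. By Lemma~\ref{lem:haag},
\[
\E'\|(P_R-P)(a)\|\le(4N+1)^{3/2}KR^{-1/2}\le\delta/2 .
\]
On $\Ev$, convexity gives
\[
\|P(A)\|\le\E'\|P_R(A)\|\le\E'\|P_R(a)\|+\delta/2\le\|P(a)\|+\delta,
\]
which is (a).

For (b), note that $0\preceq P(a)\preceq2NK\,I$. The polynomial $Q=\frac12-P/(4NK)$ has weight at most $1$, and $\|Q(a)\|\le\frac12$. By (a), $Q(A)\preceq(\frac12+\delta)I$. Thus $P(A)\succeq-4NK\delta\,I=-(120/N)I$.
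\end{proof}

\section{Estimation of the gap}
\label{sec:proof}

We now prove Theorem~\ref{thm:main}. We assume that $n$ is large, that $\Ev$ holds, and that the $A_\sigma$ are invertible, which is almost surely the case. The matrices are fixed for the rest of the argument. Since $n^{1/50}=o(N)$, words of length $O(d)$ are much shorter than $N$ when $d\le n^{1/50}$.

From now on, $Y_\nu$ and $M_w^\nu$ denote the matrices obtained by substituting $A$ for $a$ in~\eqref{eq:YM}.

\begin{lemma}\label{lem:matrix}
Let $\mu$ be a probability measure on $\Sigma^k$, with $1\le k\le N$. Then
\begin{align}
\E_\mu A_w^\top A_w&\preceq2.8\,(1+h(\mu))I,\label{eq:m1}\\
(c_0/2)I\preceq\E_\mu A_wA_w^\top&\preceq23I\qquad\text{if $\mu$ is spread}.\label{eq:m2}
\end{align}
If $J<k\le N-J$ and $\nu$ is a spread measure on words of some length greater than $J$, then
\begin{align}
\E_\mu M_w^\nu&\preceq2.8\,(1+J+h(\mu))\,Y_\nu,\label{eq:m3}\\
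\E_\mu A_wM_w^\nu A_w^\top&\succeq0.95\,(k-J)\,Y_\mu\qquad\text{if $\mu$ is spread}.\label{eq:m4}
\end{align}
\end{lemma}
\begin{proof}
The first two statements follow from Corollary~\ref{cor:avg} and Theorem~\ref{thm:transfer}. In particular, $(c_0/2)I\preceq Y_\nu\preceq23I$.

Let $B=\E_\mu A_{w^-}^\top A_{w^-}$. As $Y_\nu$ is an average of matrices $A_sA_s^\top$ with $s\in\Sigma^J$,
\[
\|Y_\nu^{1/2}BY_\nu^{1/2}\|=\|B^{1/2}Y_\nu B^{1/2}\|\le\max_s\|A_s^\top BA_s\|=\max_s\|\E_\mu A_{sw^-}^\top A_{sw^-}\| .
\]
For fixed $s$, the law of $sw^-$ satisfies $h\le J+h(\mu)$. Since $\E_\mu M_w^\nu=Y_\nu BY_\nu$, inequality~\eqref{eq:m3} follows from~\eqref{eq:m1}.

The matrix $A_wM_w^\nu A_w^\top$ is an average of the admissible monomials
\[
A_{sw}\,A_{sw^-}^\top\, A_{\tilde sw^-}\,A_{\tilde sw}^\top,\qquad s,\tilde s\in\Sigma^J .
\]
The difference of the two sides in Lemma~\ref{lem:amp} thus has weight at most $1+k\le2N$, and Theorem~\ref{thm:transfer}(b) applies. For large $n$, the error $(120/N)I$ is dominated by $0.01(k-J)Y_\mu$. This gives~\eqref{eq:m4}.
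\end{proof}

\subsection{The explicit certificate}

Sums of Gram matrices along a word are a standard way to solve the De Bruijn inequalities~\cite{LD,AJPR}. The weights $t+1$ in~\eqref{eq:cert} allow us to use Corollary~\ref{cor:window} in place of a bound on $\|A_w\|$, which removes the factor $\log d$.

\begin{proof}[Proof of (i) and of~\eqref{eq:jsr}]
Let $3\le d\le N-1$, $\theta=(d-2)/(d+2)$ and $w\in\Sigma^{d+1}$. The matrices~\eqref{eq:cert} dominate $I$, and
\begin{multline*}
X_{w_1\cdots w_d}-\theta A_{w_1}^\top X_{w_2\cdots w_{d+1}}A_{w_1}\\
=I+\Big[\sum_{t=1}^d\theta^tA_{w_{\le t}}^\top A_{w_{\le t}}-(d+1)\theta^{d+1}A_w^\top A_w\Big].
\end{multline*}
The bracket has weight at most $2N$. By Corollary~\ref{cor:window} and Theorem~\ref{thm:transfer}(b), it dominates $-I$. This proves (i), and the choice $d=N-1$ gives $\rho(\A)\le1+2/(N-3)$.

Apply now~\eqref{eq:m2} to the uniform measure on $\Sigma^N$. For every $x$, some $w\in\Sigma^N$ satisfies $|A_w^\top x|^2\ge(c_0/2)|x|^2$. Iterating, we get $\rho(\A)\ge(c_0/2)^{1/(2N)}$, and~\eqref{eq:jsr} follows.
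\end{proof}

\subsection{Arbitrary path-complete graphs}

We first find a cycle of states in which consecutive states are joined by many words. The uniform measures on these sets of words need not be spread, since a state may record the last letters read. We remedy this by fixing a suitable suffix and moving it to the next block. The suffix is chosen by a density increment, as in the reduction to spread families in~\cite{ALWZ}.

\begin{proof}[Proof of (ii)]
Let $(X_i)$ be a positive definite solution of~\eqref{eq:lmi} on $\G$. Put
\[
H=\lceil5d/2\rceil+J+3,\qquad k=10H .
\]

\emph{A cycle of dense pairs.} Let $S_{ij}\subset\Sigma^k$ be the set of words labeling a path from $i$ to $j$. Call the pair $(i,j)$ dense if $|S_{ij}|\ge m^{k-2d}$. As there are at most $m^{2d}$ pairs, some word of length $k$ belongs to none of the sets $S_{ij}$ of the non-dense pairs. Every power of this word labels a path. The states visited every $k$ steps along such a path form consecutive dense pairs, and one of these states repeats if the path is long enough. We thus obtain states $i_b$, indexed by $b\in\mathbb Z/L\mathbb Z$ for some $L\ge1$, such that $S_b=S_{i_bi_{b+1}}$ has at least $m^{k-2d}$ elements for every $b$.

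\emph{Fixing suffixes.} For $|v|\le k$, let $S_b/v=\{u:uv\in S_b\}$ and
\[
\Delta_b(v)=k-|v|-\log_m|S_b/v|\in[0,+\infty].
\]
Choose $v_b$ minimizing $\Delta_b(v)+\frac45|v|$, and write $\Delta_b=\Delta_b(v_b)$. Comparison with the empty word gives $\Delta_b+\frac45|v_b|\le2d$, whence
\begin{equation}\label{eq:budget}
\Delta_b+|v_b|\le5d/2 .
\end{equation}
Let $\mu_b$ be the law of $v_{b-1}u$, where $u$ is uniform in $S_b/v_b$. By~\eqref{eq:budget}, the length $k_b=k+|v_{b-1}|-|v_b|$ of this word satisfies $9H+J\le k_b\le11H$. By~\eqref{eq:dense},
\begin{equation}\label{eq:hb}
h(\mu_b)\le|v_{b-1}|+\Delta_b+2 .
\end{equation}

We claim that $\mu_b$ is spread. If $|s|\le|u|$, the probability of the suffix $s$ is
\[
\frac{|S_b/sv_b|}{|S_b/v_b|}=m^{-|s|+\Delta_b(v_b)-\Delta_b(sv_b)}\le m^{-|s|/5},
\]
by the minimality of $v_b$. If $|u|<|s|\le k_b$, this probability is at most $1/|S_b/v_b|\le m^{-9H}\le m^{-|s|/5}$. The claim follows.

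\emph{The loss along the cycle.} Put $Z_b=A_{v_{b-1}}^\top X_{i_b}A_{v_{b-1}}$, which is positive definite. For $u\in S_b/v_b$, the inequalities~\eqref{eq:lmi} along a path labeled $uv_b$ give $A_u^\top Z_{b+1}A_u\preceq\lambda^kX_{i_b}$. A congruence by $A_{v_{b-1}}$ yields
\[
A_w^\top Z_{b+1}A_w\preceq\lambda^kZ_b\qquad\text{for every $w$ in the support of $\mu_b$}.
\]
Take the trace against $M_w^{\mu_{b-1}}$ and average with respect to $\mu_b$. Setting $\phi_b=\tr(Z_bY_{\mu_{b-1}})>0$, we deduce from~\eqref{eq:m3}, \eqref{eq:m4} and~\eqref{eq:hb} that
\[
0.95\cdot9H\,\phi_{b+1}\le2.8\,\lambda^k\big(J+3+|v_{b-1}|+\Delta_b\big)\,\phi_b .
\]
By~\eqref{eq:budget}, the arithmetic mean over $b$ of the factor in parentheses is at most $H$, and so is its geometric mean. Multiplying the $L$ inequalities, we find $\lambda^k\ge0.95\cdot9/2.8>e$. Therefore
\[
\sqrt\lambda\ge1+\frac1{20H}\ge1+\frac1{50d+20J+70}\,.\qedhere
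\]
\end{proof}

\subsection{Arbitrary maxima of quadratic forms}

Condition~\eqref{eq:maxplus} implies no L\"owner inequality between individual forms, so we test it on Gaussian vectors. Let $g$ be a standard Gaussian vector of $\R^n$. We use two classical estimates. First, if $B_1,\dots,B_p\succeq0$, then
\begin{equation}\label{eq:chi}
\E_g\max_ig^\top B_ig\le2\max_i\tr B_i+4\log p\,\max_i\|B_i\| .
\end{equation}
This follows from Jensen's inequality and from the bound $\E_g\exp(t\,g^\top Bg)\le\exp(2t\tr B)$, valid for $B\succeq0$ and $0\le4t\|B\|\le1$. Second, Sudakov's minoration~\cite[Theorem~3.18]{LT} states that if $R$ vectors $y_i$ are at mutual distances at least $\gamma$, then $\E_g\max_i\langle y_i,g\rangle$ is at least an absolute positive constant times $\gamma\sqrt{\log R}$.

\begin{lemma}\label{lem:width}
There are absolute constants $c_1>0$ and $k_1$ such that, for $k_1\le k\le N$ and every unit vector $y$,
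\[
\E_g\max_{w\in\Sigma^k}\langle y,A_wg\rangle^2\ge c_1k\log m .
\]
\end{lemma}
\begin{proof}
Put $y_w=A_w^\top y$ and $\gamma=\sqrt{c_0}/4$. By~\eqref{eq:m1} and~\eqref{eq:m2}, $|y_w|^2\le3(k+1)$, and the average of $|y_w|^2$ over $\Sigma^k$ is at least $c_0/2$. Hence at least $c_0m^k/(12(k+1))$ words satisfy $|y_w|\ge2\gamma$.

Fix such a word $w_0$, and suppose that $R$ distinct words $w$ satisfy $|y_w-y_{w_0}|\le\gamma$. The average $P$ of the corresponding monomials has $\|P(A)\|\ge\gamma$. The vectors $a_w\Omega=\ell_{w_k}\cdots\ell_{w_1}\Omega$ are orthonormal, so Lemma~\ref{lem:haag} and Theorem~\ref{thm:transfer}(a) give
\[
\gamma\le(k+1)^{3/2}R^{-1/2}+N^{-4}.
\]
Thus $R\le4(k+1)^3/\gamma^2$. A greedy selection now produces at least $c_0\gamma^2m^k/(48(k+1)^4)$ vectors $y_w$ at mutual distances greater than $\gamma$. This number exceeds $m^{k/2}$ if $k_1$ is large enough. We conclude by Sudakov's minoration and Jensen's inequality.
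\end{proof}

\begin{proof}[Proof of (iii)]
Let $V$ satisfy~\eqref{eq:maxplus} with $p\le m^d$. Put
\[
T=\max_i\tr X_i>0,\qquad\beta=d\log m\,\max_i\|X_i\|,\qquad k=Qd,
\]
where $Q\ge\max(2J,k_1)$ is an absolute integer to be fixed. The constants $c_2$ and $C_2$ below are absolute and do not depend on $Q$. We test the inequality $V(A_wx)\le\lambda^kV(x)$, for $w\in\Sigma^k$, in two ways.

First, take $x=g$. There is a unit vector $y$ such that $V(\cdot)\ge\max_i\|X_i\|\,\langle y,\cdot\rangle^2$. Maximizing over $w$ and using Lemma~\ref{lem:width} and~\eqref{eq:chi}, we obtain
\begin{equation}\label{eq:test1}
c_1Q\beta\le\lambda^k(2T+4\beta).
\end{equation}

Second, let $\mu$ be uniform on $\Sigma^k$, write $M_w=M_w^\mu$, and take $x=M_w^{1/2}g$. By~\eqref{eq:m4} and~\eqref{eq:m2},
\begin{equation}\label{eq:out}
\E_\mu\E_gV(A_wx)\ge\max_i\tr\big(X_i\,\E_\mu A_wM_wA_w^\top\big)\ge c_2kT
\end{equation}
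with $c_2>0$. To bound $V(x)$, partition $\Sigma^k$ according to the first index $i$ that maximizes $\tr(X_iM_w)$. Let $q_i$ be the measure of the $i$-th class. Apply~\eqref{eq:m3} and~\eqref{eq:dense} to the uniform measure on each non-empty class. Since $Y_\mu\preceq23I$ and $\sum_iq_i\log_m(1/q_i)\le\log_mp\le d$, this gives
\[
\E_\mu\max_i\tr(X_iM_w)\le2.8\cdot23\,(J+3+d)\,T .
\]
Moreover, $\|M_w\|\le2.8\cdot23^2k$ by~\eqref{eq:m1}. It follows from~\eqref{eq:chi} that $\E_\mu\E_gV(x)\le C_2(dT+k\beta)$. Comparing with~\eqref{eq:out} and dividing by $d$, we get
\begin{equation}\label{eq:test2}
c_2QT\le\lambda^kC_2(T+Q\beta).
\end{equation}

Fix $Q$ so large that $c_1Q\ge16$ and $c_2Q>2C_2(1+8/c_1)$. If $\lambda^k\le2$, then~\eqref{eq:test1} gives $Q\beta\le8T/c_1$, which contradicts~\eqref{eq:test2}. Hence $\lambda^k>2$, and $\sqrt\lambda\ge1+(\log2)/(2Qd)$.
\end{proof}

\section{CONCLUDING REMARKS}

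For large Gaussian systems and $3\le d\le n^{1/50}$, we showed that the least relaxation gap of a path-complete graph with $m^d$ states, or of a maximum of $m^d$ positive semidefinite forms, is of order $1/d$. On these instances, optimizing the forms, the graph, or the selection of minimal upper bounds can improve the gap of the closed formula~\eqref{eq:cert} by at most an absolute factor.

The result has several limitations. It is asymptotic: the constants $C$ and $n_0$ given by the proof are large, so it does not quantify the gap at the sizes tested in~\cite{GS}. The leading coefficients $1/50$ and $2$ in (ii) and (i) do not match. We made no attempt to optimize the exponent in the condition $d\le n^{1/50}$, and we do not know at which order $d$ the law $1/d$ ceases to hold. Finally, the upper bound concerns the certificate~\eqref{eq:cert}; we do not prove that the iteration of~\cite{GS} attains it.

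Apart from invertibility, the Gaussian assumption enters only through Theorem~\ref{thm:transfer}. Extending that theorem to other laws of the entries, and finding the exact coefficient of $1/d$, are natural next questions.

\end{document}
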